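# How Large Is a Large Sample? Sharp Frame-Rate Thresholds for One-Iteration Invariant Kalman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterated invariant filter of Li et al. can start its Gauss–Newton update at the inertial prediction or at a $\sqrt n$-consistent pose computed from the $n$ features of the current image. We ask how the frame interval $h$ affects this choice. We study a camera with known landmarks, an IMU with known biases, and a warm-started filter that evaluates its covariance at the final iterate. Let $h\to0$ and $n=h^{-\alpha+o(1)}$, with $1/3<\alpha<3$ for the consistent start and $1/3<\alpha<2$ for the predicted start. Given that the scene stays in view, we prove that the exact posterior is asymptotically the filter's own Gaussian translated by an explicit bias. If the position coefficient of this bias stays away from zero, two sharp thresholds follow. One iteration from the consistent pose is asymptotically exact if and only if $n^5h^3\to\infty$. One iteration from the prediction is asymptotically exact if and only if $n^3h^5\to0$. We verify the condition on the coefficients for an explicit scene.

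## I. Introduction

### A. Background and Contributions

Li et al. [1] proposed the efficient invariant Kalman filter (EIKF), which takes one Gauss–Newton (GN) step on $SE_2(3)$ from a $\sqrt n$-consistent pose. Their analysis treats one update with a fixed prior as $n\to\infty$. For small $n$ they start from the prediction instead, and they select the switching value of $n$ empirically.

The frame rate plays no part in that analysis, yet it affects the two starts in opposite ways. A faster camera improves the prediction. It also makes the filter average more frames, which reduces the noise of the per-frame estimates but not their bias. We therefore ask: *for which pairs $(n,h)$ does one iteration reproduce the Bayes filter?*

Under Assumptions 1–3 below, and in the ranges of $\alpha$ given in the abstract, the contributions are as follows.

(i) We find the limiting posterior given all raw measurements over a fixed time horizon. It has the filter's covariance. Its center is displaced by a term of order $1/n$ for the consistent start and of order $h$ for the predicted start (Theorem 1).

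(ii) For nonvanishing bias coefficients, we obtain the sharp thresholds $n\asymp h^{-3/5}$ and $n\asymp h^{-5/3}$, and we determine all valid switching values. A second iteration removes both thresholds (Theorem 2 and Corollary 1).

(iii) We show that the camera initializer of [1], [2] satisfies our assumptions on nondegenerate scenes, and we give a scene where both coefficients are nonzero (Proposition 1).

### B. Links and differences with existing literature

*Iterated and invariant filters.* The iterated Kalman update is a GN method [5], and it extends to Lie groups [6]. Barrau and Bonnabel [3] proved local stability of the invariant filter. Goffin et al. [7] proved properties of an iterated version for noise-free measurements, and [8] applies it to landmark-aided navigation.

*Choice of linearization point.* Apart from [1], the closest work is that of Kent et al. [9]. They compare linearization at the prior mean and at the observation for a single scalar update, through examples.

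*Second-order bias.* The mechanisms behind our bias terms are classical. They appear in nonlinear regression [10], second-order filters [11] and converted-measurement tracking [12]. The failure of averaging to remove bias is familiar from distributed estimation [13]. What is new here is the resulting limit of the posterior, together with the thresholds.

*Comparison with the Bayes filter.* Picard [14] studied efficiency of the extended Kalman filter for continuous observations with small noise, and [15] treats a planar position–velocity model. Koyama et al. [16] studied Laplace approximations for highly informative observations. In our setting the sampling rate and the information per frame grow together, and attitude and position are tracked on different time scales.

The proof uses conditionally Gaussian systems [18], nonexpansion of Riccati maps (cf. [19]), and the standard splitting of a Gaussian observation into two independent ones.

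### C. Organization of the paper

Section II gives preliminaries, Section III the model, and Section IV the filters. Section V states the results, Section VI gives an example, and Section VII concludes. The proofs are in the appendices.

**Notation.** We write $x=(x_\theta,x_p,x_v)\in\mathbb R^9$, $H=[I_6\ 0]$ and $|x|_P^2=x^\top P^{-1}x$. Entries of $\operatorname{diag}(\cdot,\cdot,\cdot)$ are $3\times3$ blocks. Constants $c,C>0$ do not depend on $n$ or $h$, and $P\asymp P'$ means $cP'\preceq P\preceq CP'$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(h^r)$ for every $r$.

## II. Preliminaries

### A. The group $SE_2(3)$

A state $X=(R,p,v)\in SE_2(3)$ has pose $T=(R,p)\in SE(3)$. Let $J(\delta)=\sum_{r\ge0}(-\mathrm{ad}_\delta)^r/(r+1)!$. For small rotational parts, the Baker–Campbell–Hausdorff formula gives $\log(\exp(-\delta)\exp(\delta+e))=J(\delta)e+r$, where

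$$|r_\theta|\le C|e_\theta|^2|\delta_\theta|,\qquad |r_\bullet|\le C\big(|e_\theta|^2|\delta_\bullet|+|e_\theta||\delta_\theta||e_\bullet|\big),\quad \bullet\in\{p,v\}.\tag{1}$$

Indeed, every remaining bracket contains $\delta$ at least once and $e$ at least twice, and the translations form an abelian ideal.

### B. Scales

Define

$$\tau=(h/n)^{1/4},\quad m=\tau/h,\quad b=\tau^{3/2}=(nm)^{-1/2},\quad a=\min(\tau,n^{-1/2}),\quad s=\max(\tau,\sqrt h),$$

$$D=\operatorname{diag}(a,b,\sqrt\tau),\qquad \bar D=\operatorname{diag}(s,b,\sqrt\tau).$$

The filter will turn out to remember about $m$ frames. The matrices $\bar D$ and $D$ give its standard deviations before and after an update. If $nh\le1$, then $a=s=\tau$. Otherwise $a=n^{-1/2}$ and $s=\sqrt h$.

## III. Sensor Models and Problem Formulation

### A. IMU and camera

The bias-corrected IMU readings $\omega_m,a_m$ are bounded deterministic inputs. From a fixed initial state,

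$$dR=R(\omega_m\,dt+\sigma_g\circ dW^g)^\wedge,\qquad dp=v\,dt,\qquad dv=(Ra_m+\mathbf g)\,dt+\sigma_aR\,dW^a,$$

where $W^g,W^a$ are independent Brownian motions and $\sigma_g,\sigma_a>0$.

The camera frame is the body frame. Let $\pi(x,y,z)=(x/z,y/z)$. At time $kh$ the camera observes $n$ known landmarks $\ell_i$. After division by the known noise level $\sigma$, the measurements are

$$z_{k,i}=f_i(T_k)+\varepsilon_{k,i},\qquad f_i(T)=\sigma^{-1}\pi(R^\top(\ell_i-p)),$$

with independent $\varepsilon_{k,i}\sim\mathcal N(0,I_2)$. Let $G_i$ and $f_i''$ be the first two derivatives of $u\mapsto f_i(T\exp u)$, and put $F=n^{-1}\sum_iG_i^\top G_i$. They are evaluated at $u=0$ unless an argument is shown. Dropping the index $i$ denotes stacking.

**Assumption 1 (Scene).** There are a compact $\mathcal K\subset SE(3)$ and a bounded open $\mathcal U\supset\mathcal K$ such that, for all $n$ and $T\in\mathcal U$, the landmarks have distance at most $C$ and depth at least $c$, and $F\succeq cI$. Outside $\mathcal U$ the measurement model is arbitrary.

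**Assumption 2 (Consistent pose).** A function of one frame returns $T\exp e$, where $T$ is the true pose. For every $\eta>0$, uniformly in $T\in\mathcal U$,

$$\Big|e-\frac1n\sum_i\psi_i(T,\varepsilon_i)\Big|\le n^{-1+\eta}\quad\text{w.o.p.}$$

The $\psi_i$ are centered polynomials in $\varepsilon_i$ of bounded degree. Their coefficients are uniformly bounded and uniformly Lipschitz in $T$.

**Assumption 3 (Warm start).** The filter starts from deterministic $\hat X_0,\hat P_0$ with $\hat P_0\asymp D^2$ and $|D^{-1}\log(\hat X_0^{-1}X_0)|\le C$.

### B. Problem formulation

Fix $t>0$ and let $k=\lfloor t/h\rfloor$. Let $\Omega_t$ be the event that the pose stays in $\mathcal K$ on $[0,t]$, and suppose $\mathbb P(\Omega_t)>0$. The *posterior* is the conditional law given $z_1,\dots,z_k$ and $\Omega_t$. Convergence of posteriors is in the bounded-Lipschitz metric, in probability given $\Omega_t$.

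Put $\xi_k=\log(\hat X_k^{-1}X_k)$. A filter is *asymptotically exact* if the posterior of $\hat P_k^{-1/2}\xi_k$ converges to $\mathcal N(0,I_9)$.

**Problem 1.** Let $h\to0$ with $\log n/\log(1/h)\to\alpha$. Determine when one GN iteration per frame is asymptotically exact.

## IV. Prediction and Update in the Filter

The prediction $\bar X_j$ follows the noise-free dynamics from $\hat X_{j-1}$. By the log-linear property [3], in its noisy form [4], the error between frames satisfies

$$d\xi=\begin{bmatrix}-\omega_m^\wedge&0&0\\0&-\omega_m^\wedge&I\\-a_m^\wedge&0&-\omega_m^\wedge\end{bmatrix}\xi\,dt+J(\xi)^{-1}\circ(\sigma_gdW^g,\,0,\,\sigma_adW^a).\tag{2}$$

Let $\Phi_j$ and $Q_j$ be the one-frame transition matrix and noise covariance of (2) with $J$ replaced by $I$. The predicted covariance is $\bar P_j=\Phi_j\hat P_{j-1}\Phi_j^\top+Q_j$.

In the chart $u\mapsto\bar T_j\exp u$, a GN step from $\lambda\in\mathbb R^6$ returns

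$$\delta=\arg\min_x\ |x|^2_{\bar P_j}+|z_j-f(\lambda)-G(\lambda)(Hx-\lambda)|^2.\tag{3}$$

A further iteration uses $\lambda=H\delta$. With $\delta_j$ the final iterate,

$$\hat X_j=\bar X_j\exp\delta_j,\qquad \hat P_j=J(\delta_j)\big(\bar P_j^{-1}+nH^\top F(H\delta_j)H\big)^{-1}J(\delta_j)^\top.\tag{4}$$

**Filter C** starts at the consistent pose, and **Filter I** starts at $\lambda=0$. Any measurable convention may be used where these formulas are undefined.

**Remark 1 (Relation to [1]).** Conjugation by $\mathrm{Ad}$ turns (3)–(4) into Algorithm 1 of [1], which is written in right-invariant coordinates; see also [17]. We use the first-order process covariance rather than the fourth-order correction of [1]. Algorithm 2 of [1] evaluates the covariance at the initial iterate, and that variant is not analyzed here.

## V. Asymptotic Property Analysis

### A. The limiting posterior

With $\Sigma_\psi=n^{-1}\sum_i\mathbb E\psi_i\psi_i^\top$, define vectors in $\mathbb R^6$ by

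$$\beta_C(T)=F^{-1}\frac1n\sum_i\Big(\mathbb E\,f_i''[\psi_i,\cdot]^\top\varepsilon_i+\tfrac12G_i^\top f_i''[\Sigma_\psi]\Big),\tag{5}$$

$$\beta_I(T)=\frac{\sigma_g^2}{2}F^{-1}\frac1n\sum_iG_i^\top\sum_{r=1}^3\partial^2_{\theta_r}f_i.\tag{6}$$

Here $f_i''[\Sigma_\psi]$ is the contraction of the Hessian with $\Sigma_\psi$. Both vectors are bounded and Lipschitz near $\mathcal K$. We use the following ranges and parameters.

| Filter | Range | $(\gamma,\beta)$ for one iteration |
|---|---|---|
| C | $1/3<\alpha<3$ | $(1/n,\ \beta_C)$ |
| I | $1/3<\alpha<2$ | $(h,\ \beta_I)$ |

For any fixed number of iterations greater than one, set $\gamma=0$.

**Theorem 1 (Limiting posterior).** Under Assumptions 1–3 and in these ranges, $\hat P_k\asymp D^2$ with probability tending to one given $\Omega_t$. Moreover, the posterior of

$$\hat P_k^{-1/2}\big(\xi_k+\gamma\,(\beta(\hat T_k),0)\big)$$

converges to $\mathcal N(0,I_9)$.

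The proof is in Appendix B. The reported covariance thus describes the spread of the posterior correctly, even when the reported mean is many standard deviations from its center.

### B. Sharp thresholds

Call $\beta$ *nondegenerate* if its position part satisfies $|\beta_p|\ge c$ on $\mathcal K$ for all large $n$.

**Theorem 2 (Thresholds).** In the setting of Theorem 1:

(i) Filter C with one iteration is asymptotically exact if $n^5h^3\to\infty$. If $\beta_C$ is nondegenerate, this condition is also necessary.

(ii) Filter I with one iteration is asymptotically exact if $n^3h^5\to0$. If $\beta_I$ is nondegenerate, this condition is also necessary.

(iii) If $\beta$ is nondegenerate and $\gamma/b\to\infty$, then, given $\Omega_t$, $|\hat p_k-p_k|=\gamma|\beta_p(\hat T_k)|(1+o_p(1))$.

(iv) With two or more iterations, each filter is asymptotically exact throughout its range.

**Corollary 1 (Switching value).** Under Assumptions 1–3, use one iteration of Filter C if $n>N(h)$, and of Filter I otherwise. This rule is asymptotically exact for all sequences with $1/3<\alpha<3$ if

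$$h^{-3/5}\ll N(h)\ll h^{-5/3}.$$

If both coefficients are nondegenerate, this condition is also necessary.

The proofs are in Appendix C. In particular, a switching value proportional to the frame rate is valid.

## VI. Example

**Proposition 1.** (i) Suppose Assumption 1 holds, and the noise-free normal matrix of the bias-eliminated estimator of [1], [2], divided by $n$, is uniformly positive definite on $\mathcal U$. Then that estimator satisfies Assumption 2.

(ii) Distribute the landmarks evenly over the eight points $(\pm\frac12,\pm\frac12,\pm\varsigma)$, and place the camera at $R=I$, $p=-e_3$. Then the optical-axis position component of $\beta_I$ is positive, and that of $\beta_C$ satisfies

$$\lim_{\varsigma\to0}\lim_{\sigma\to0}\ \varsigma^2\sigma^{-2}\beta_{C,z}=2/9.$$

Hence, for suitable fixed $\varsigma$ and $\sigma$, both coefficients are nondegenerate on a neighborhood of this pose.

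The proof is in Appendix D. Beyond their respective thresholds, both filters place the camera too close to this scene.

## VII. Conclusion

In the setting studied here, whether a sample is large depends on the frame rate. For nondegenerate bias, one iteration from the consistent pose needs $n\gg h^{-3/5}$, while one iteration from the prediction needs $n\ll h^{-5/3}$. These are asymptotic statements, and the crossover for a given sensor also depends on its noise levels. Cold starts, estimated IMU biases, LiDAR measurements and the variants in Remark 1 are not covered.

## Appendix A. Linear estimates

Put $\kappa=\max\{\tau^{1/4},(n\tau)^{-1/2},m^{-1/2},\gamma\sqrt n\}$. In the stated ranges, $\kappa$ is bounded by a positive power of $h$. Checking the cases $nh\le1$ and $nh\ge1$ gives

$$s\sqrt m\le\kappa,\quad sn^{-1/2}\le\kappa b,\quad s\le\kappa\sqrt\tau,\quad \max(b,\gamma)\le\kappa a,\quad \gamma\sqrt\tau\le\kappa b,\quad n^{-1}\le s.\tag{7}$$

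Let $L=h^{-\eta}$. We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le L^Cy$ with $C$ independent of $\eta$. We fix $\eta>0$ so small that $L^C\kappa^{1/4}\to0$ for the finitely many exponents $C$ that occur. A *block* has $M\in[mL,2mL]$ frames.

Let $\Phi^\circ x=(x_\theta,x_p+hx_v,x_v)$, and let $Q^\circ$ be the value of $Q_j$ when $\omega_m=a_m=0$. On a block or an initial part of it, consider

$$\bar P_{j+1}=A_jP_jA_j^\top+Q_{j+1},\qquad P_j=(\bar P_j^{-1}+nH^\top F_jH)^{-1},\qquad K_j=nP_jH^\top F_j.$$

Call this system *admissible* if $P_0\asymp D^2$, $F_j\asymp I$, $Q_j$ lies between $(1\pm Ch)Q^\circ$, and $A_j=N_j\Phi^\circ(I+E_j)$, where:

- $N_j$ applies the same rotation to all three components;
- $E_j$ has only diagonal, $p\theta$ and $v\theta$ blocks;
- the numbers $\epsilon_j=h+\|\bar D^{-1}E_j\bar D\|$ satisfy $\sum\epsilon_j\le\sqrt\kappa$.

Let $\Psi_j=(I-K_jH)A_{j-1}\cdots A_1(I-K_1H)$.

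**Lemma 1.** For an admissible system and small $h$:

(i) $P_j\asymp D^2$ and $\bar P_j\asymp\bar D^2$. Also $2C_0^{-1}D^2\preceq P_M\preceq\frac12C_0D^2$, where $C_0$ does not depend on the constants in $P_0\asymp D^2$.

(ii) The sums $\sum_j\operatorname{tr}(\bar P_j-P_j)_{\bullet\bullet}$ are $\tilde O(\tau),\tilde O(b^2),\tilde O(\tau)$ for $\bullet=\theta,p,v$.

(iii) $|\Psi_jx|_{P_j}\le|x|_{\bar P_1}$ and $|\Psi_Mx|_{P_M}\le Ce^{-cL}|x|_{\bar P_1}$.

(iv) If $x_v=0$ and $|x|\le C\gamma$, then $|H\Psi_jx|\le C\gamma$ and $|(\Psi_jx)_v|\le C\gamma/\tau$.

*Proof.* (i) First take $E_j=0$, $Q_j=Q^\circ$, $F_j$ a constant multiple of $I$, and $P_0$ a multiple of $D^2$. The rotations then have no effect and the recursion decouples.

The attitude part is a scalar Riccati recursion. Its fixed point is of order $a^2$, and its relaxation time is of order $\max(1,\tau^2/h)\le m$. In the units $(b,\sqrt\tau)$, the position–velocity part is a consistent discretization, with step $1/m$, of a fixed Kalman–Bucy Riccati equation for the double integrator. That equation has a positive definite, hyperbolic equilibrium which attracts all solutions. By the implicit function theorem the discrete map has a nearby fixed point. Thus the whole recursion has a fixed point $\asymp D^2$, and solutions starting between $0$ and $CD^2$ come within a factor two of it in $O(m)$ steps.

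Riccati maps $\mathcal R$ are monotone and satisfy $\mathcal R(\varrho P)\preceq\varrho\mathcal R(P)$ for $\varrho\ge1$. They therefore do not increase the factor by which two covariances differ. Monotonicity in $P_0$ and $F_j$ now gives (i) for general $P_0$ and $F_j$. While $P_j\asymp D^2$, restoring $E_j$ and $Q_j$ changes one step by a factor $1+O(\epsilon_j)$. By induction the total factor is $1+o(1)$.

(ii) By (i), a prediction raises the three traces by at most $C(h+a^2\epsilon_j)$, $Cb^2(m^{-1}+\epsilon_j)$ and $C(h+\tau\epsilon_j)$. Now telescope.

(iii) The first bound follows from the Joseph form of the covariance update. For the second, let $\Psi$ be the closed-loop transition over $Cm$ steps, from covariance $P$ to $P'$. Using the same gains from $\varrho P$, with $0<\varrho<1$, gives the covariance $P'-(1-\varrho)\Psi P\Psi^\top$. This dominates the Riccati solution started at $\varrho P$. By the proof of (i), that solution is at least $cD^2$ for small $h$, with $c$ independent of $\varrho$. A small fixed $\varrho$ gives $\Psi P\Psi^\top\preceq(1-c')P'$, which we iterate.

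(iv) The position and velocity bounds follow from (iii). Let $\phi_j=|(\Psi_jx)_\theta|_{P_{j,\theta\theta}}$ and $\bar\zeta=A_j\Psi_jx$, and omit the index $j+1$. Since $h/a^2\ge na^2$ and $na^2\le1$, the process noise gives $|\bar\zeta_\theta|_{\bar P_{\theta\theta}}\le(1-cna^2)\phi_j$.

Write $\bar\zeta=\bar P_{\cdot\theta}\bar P_{\theta\theta}^{-1}\bar\zeta_\theta+r$, so that $r_\theta=0$ and $|r_p|\le C(\gamma+b\phi_j)$. Because $(I-KH)\bar P=P\preceq\bar P$, the update does not increase the attitude norm of the first summand. The attitude rows of $K$ are $O(na^2)$. Hence

$$\phi_{j+1}\le(1-cna^2+Cnab)\phi_j+Cna\gamma.$$

Since $b/a\to0$, we get $\phi_j\le C\gamma/a$. ∎

Now add known inputs $\delta_j$. The Kalman estimate at time $k$ from prior mean $x^0$ and pose data $y_j$ is the endpoint of the path minimizing

$$\mathcal C(x)=|x_1-x^0|_{\bar P_1}^2+\sum_{j<k}|x_{j+1}-A_j(x_j-\delta_j)|^2_{Q_{j+1}}+n\sum_{j\le k}(y_j-Hx_j)^\top F_j(y_j-Hx_j).$$

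**Lemma 2.** Replacing $(F_j,y_j)$ by $(F_j',y_j')$, with $F_j'\asymp I$, changes this estimate by a vector $\Delta_k$ with

$$|D^{-1}\Delta_k|\le C\max_j\|F_j-F_j'\|\sqrt{\min\mathcal C}+C\Big(n\sum_j|y_j-y_j'|^2\Big)^{1/2}.$$

*Proof.* Let $x$ and $x+\Delta$ be the two minimizers, and let $\mathcal B$ be the quadratic part of the second cost. Subtracting the normal equations gives

$$\mathcal B(\Delta)=n\sum_j(H\Delta_j)^\top\big[F_j'(y_j'-y_j)+(F_j'-F_j)(y_j-Hx_j)\big].$$

Up to constants, $\mathcal B(\Delta)$ dominates both $n\sum|H\Delta_j|^2$ and $|\Delta_k|^2_{P_k'}$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 3.** Let $F_j$ and $A_{j-1}$ be measurable with respect to $\mathcal F_{j-1}$, for a filtration $(\mathcal F_j)$. Let $\tilde\beta_j$ be martingale differences whose conditional $L^r$ norms are $O(\gamma)$ for every $r$. Then the Kalman estimate $\zeta_j$ from data $\tilde\beta_j$, zero prior mean and zero inputs satisfies $|D^{-1}\zeta_j|\lesssim\sqrt\kappa$ w.o.p.

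*Proof.* The matrix $Y_j=P_j+(\Phi^\circ)^{-1}Q^\circ(\Phi^\circ)^{-\top}\asymp\bar D^2$ is predictable. It is within a factor $1+O(\epsilon_j)$ of $A_j^{-1}\bar P_{j+1}A_j^{-\top}$. Put $V_j=|\zeta_j|^2_{Y_j}$ and $\zeta_j^0=(I-K_jH)A_{j-1}\zeta_{j-1}$. Then

$$|\zeta^0_j|^2_{Y_j}\le|\zeta_j^0|^2_{P_j}\le(1+C\epsilon_{j-1})V_{j-1},\qquad V_j=|\zeta_j^0|_{Y_j}^2+2\zeta_j^{0\top}Y_j^{-1}K_j\tilde\beta_j+|K_j\tilde\beta_j|^2_{Y_j}.$$

We claim that $\gamma^2\sum\|\bar D^{-1}K_j\|^2\lesssim\kappa^2$. For the position and velocity rows, use $K_jK_j^\top\preceq Cn(\bar P_j-P_j)$ and Lemma 1(ii), which give $\tilde O(n\gamma^2)$. The attitude rows contribute $\tilde O(m(\gamma na^2/s)^2)$. This is $\tilde O(ms^2)$ because $\gamma\le\max(h,1/n)$.

Stop when $V_j$ first exceeds $\kappa$. Burkholder's inequality bounds the sum of the cross terms by $\tilde O(\kappa^{3/2})$ w.o.p. Thus $V_j\lesssim\kappa^{3/2}$ up to the stopping time, which therefore does not occur. Finally, $|\zeta_j|_{P_j}\le|\zeta_j^0|_{P_j}+C\sqrt n\,|\tilde\beta_j|\lesssim\sqrt\kappa$. ∎

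## Appendix B. Proof of Theorem 1

### A. One block

Number the frames of a block $1,\dots,M$. Let $\mathcal F_j$ contain all randomness up to frame $j$, including the true state. Put $B=\gamma(\beta(T_0),0)$, and enlarge $C_0$ to cover Assumption 3.

**Proposition 2.** Condition on $\mathcal F_0$. Suppose that, for $B_*=0$ or $B_*=B$,

$$T_0\in\mathcal K,\qquad|v_0|\le L,\qquad C_0^{-1}D^2\preceq\hat P_0\preceq C_0D^2,\qquad|D^{-1}(\xi_0+B_*)|\le L.\tag{8}$$

Then there is a random vector $\chi$ with the following properties, uniformly in the initial condition.

(a) W.o.p., $\hat P_M$ obeys the bounds in (8), $|\chi|\le\sqrt L$, and $\hat P_M^{-1/2}(\xi_M+B)=\chi+o(1)$.

(b) The joint law of $\chi$ and $(z_1,\dots,z_M)$ is within $o(1)$ in total variation of $\mathcal N(0,I_9)\otimes\operatorname{Law}(z_1,\dots,z_M)$.

*Proof.* Put $b_+=b+\gamma$, $D_+=\operatorname{diag}(a,b_+,b_+/\tau)$ and $D_0=\operatorname{diag}(b,b,\sqrt\tau)$. Let $S$ be the first $j$ with $|D_+^{-1}\xi_j|>L^2$, or $M$ if there is none.

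Unless stated otherwise, estimates hold w.o.p. for $j\le S$. Martingales are bounded by Burkholder's inequality, after stopping at the first failure of the preceding estimates. The true pose stays within $\tilde O(\sqrt\tau)$ of $T_0$. By Gaussian tails and a net argument, the averages $n^{-1}\sum_i\partial^rf_i(u)^\top\varepsilon_{j,i}$, for $r\le3$, are $\tilde O(n^{-1/2})$ uniformly for small $u$.

**Step 1: Propagation.** By (2), the three components of the error are $\tilde O(s)$, $\tilde O(b_+)$ and $\tilde O(b_+/\tau)$ between frames. The attitude block of $J(\xi)^{-1}$ is $\exp(\frac12\xi_\theta^\wedge)+O(|\xi_\theta|^2)$. By Lévy's theorem, $\tilde W^g=\int\exp(\frac12\xi^\wedge_\theta)\,dW^g$ is a Brownian motion independent of $W^a$.

Let $w_j\sim\mathcal N(0,Q_j)$ be the noise of the linearized equation driven by $(\tilde W^g,W^a)$. It is independent of $\mathcal F_{j-1}$. The predicted error is

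$$\bar\xi_j=\Phi_j\xi_{j-1}+w_j+d_j.$$

The remainder $d_j$ is the response of the linear equation to an Itô forcing. Componentwise, its diffusion and drift coefficients are

$$\tilde O(s^2,\,b_+,\,b_+/\tau)\qquad\text{and}\qquad\tilde O(s,\,b_+,\,b_+/\tau).\tag{9}$$

In particular, $u_j=H\bar\xi_j$ equals $(w_{j,\theta},0)+\tilde O(a)$.

**Step 2: Admissibility.** Solving the linear part of (2) shows that $Q_j$ lies between $(1\pm Ch)Q^\circ$. It also shows that $A_0=\Phi_1$ and $A_j=\Phi_{j+1}J(\delta_j)$ have the form $N_j\Phi^\circ(I+E_j)$. With $\delta_0=0$, the rotation in $N_j$ is $I-\frac12\delta_{j,\theta}^\wedge+O(h+|\delta_{j,\theta}|^2)$. The diagonal, $p\theta$ and $v\theta$ blocks of $E_j$ are

$$O(|\delta_{j,\theta}|^2),\qquad O(h^2+|\delta_{j,p}|),\qquad O(h+|\delta_{j,v}|).\tag{10}$$

Suppose the system is admissible before frame $j$. Step (3) is a Kalman update with datum

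$$y=\lambda+(nF(\lambda))^{-1}G(\lambda)^\top(z_j-f(\lambda))=u_j+\tilde O(n^{-1/2}+|\lambda-u_j|^2).$$

The last term is $\tilde O(n^{-1/2})$ for either start; for Filter I this uses $\alpha<2$. With $Z=H\bar P_jH^\top+(nF(\lambda))^{-1}$, it follows that $|y|_Z\lesssim1$. Therefore

$$|\delta_\bullet|^2\lesssim\operatorname{tr}(\bar P_jH^\top Z^{-1}H\bar P_j)_{\bullet\bullet},\qquad|y-H\delta|=|(nF(\lambda))^{-1}Z^{-1}y|\lesssim n^{-1/2}.$$

Hence $|\bar D^{-1}\delta|\lesssim1$ and $|u_j-H\delta|\lesssim a$, so the same argument applies to later iterations. Replacing $F(\lambda)$ by $\hat F_j=F(H\delta_j)$ changes $Z$ by a bounded factor. Lemma 1(ii) then gives

$$\sum|\delta_{j,\theta}|^2\lesssim\tau,\qquad\sum|\delta_{j,p}|^2\lesssim b^2,\qquad\sum|\delta_{j,v}|^2\lesssim\tau.\tag{11}$$

By (10), (11) and Cauchy–Schwarz, $\sum\epsilon_j\lesssim\tau+s\sqrt m\lesssim\kappa$. This closes the induction. We have also shown that $|D_+^{-1}(\bar\xi_j-\delta_j)|\lesssim1$.

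**Step 3: A linear state.** Define

$$x_1=\Phi_1\xi_0+w_1,\qquad x_{j+1}=A_j(x_j-\delta_j)+w_{j+1}.$$

The matrix $\Gamma_j=A_{j-1}\cdots A_1$ is $\mathcal F_{j-1}$-measurable, and $\|D_0^{-1}\Gamma_j^{\pm1}D_0\|\lesssim1$. With $r_j$ the remainder (1) at update $j$, and $r_0=0$,

$$\bar\xi_j-x_j=\Gamma_j\sum_{i\le j}\Gamma_i^{-1}(d_i+\Phi_ir_{i-1}).$$

The block lasts a time $\tilde O(\tau)$. By (9), the terms $d_i$ contribute $\tilde O(s^2/\tau+s/\sqrt\tau+b_+/\tau)$ in the units $D_0$. By (1) and (11),

$$\sum|D_0^{-1}r_i|\lesssim a^2\sqrt{m\tau}/b+a^2\sqrt m+a\sqrt m\,b_+/\tau.$$

All these terms are $\tilde O(\kappa)$ by (7). Thus

$$\bar\xi_j=x_j+D_0\tilde O(\kappa),\qquad\xi_j=J(\delta_j)(x_j-\delta_j)+D_0\tilde O(\kappa).\tag{12}$$

We also need

$$\Gamma_jB=B+D_0\tilde O(\kappa).\tag{13}$$

Let $U_j=N_{j-1}\cdots N_1$. Since $\Phi^\circ B=B$, (10) and (11) give $|D_0^{-1}(\Gamma_j-U_j)B|\lesssim(\tau+n^{-1/2})\gamma/b\lesssim\kappa$. By (7), it remains to show that $\|U_j-I\|\lesssim\sqrt\tau$.

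Blockwise, $U_j-I=-\frac12\sum_{i<j}\delta_{i,\theta}^\wedge U_i+\tilde O(\tau)$. Put $e_i=(x_i-\delta_i)_\theta=\tilde O(a)$ and $e_0=\xi_{0,\theta}$. Then

$$\delta_{i,\theta}=w_{i,\theta}+e_{i-1}-e_i+\tilde O\big(a(h+|\delta_{i-1,\theta}|)\big).$$

The terms $w_{i,\theta}^\wedge U_i$ sum to a martingale of size $\tilde O(\sqrt\tau)$. Summation by parts bounds the rest by $\tilde O(a+a\sqrt{m\tau})=\tilde O(\sqrt\tau)$. This proves (13).

**Step 4: The datum used by the filter.** In the chart at $\bar T_j$, put $\bar F_j=F(0)$ and

$$y_j=Hx_j+(n\bar F_j)^{-1}G(0)^\top\varepsilon_j.$$

Let $\lambda$ be the last linearization point and $e=\lambda-u_j$. Taylor expansion at $u_j$ of the normal equation of (3) gives

$$\bar P_j^{-1}\delta_j=nH^\top\Big[F(\lambda)(u_j-H\delta_j)+\tfrac1nG(u_j)^\top\varepsilon_j+\mathfrak q_j(e)+\tilde O(\kappa b)\Big],$$

$$\mathfrak q_j(e)=\frac1n\sum_i\Big(f_i''[e,\cdot]^\top\varepsilon_{j,i}+\tfrac12G_i^\top f_i''[e,e]\Big).$$

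The cubic remainder is covered because $s^3+n^{-3/2}\lesssim\kappa b$. By (7), each of the following replacements also costs $\tilde O(\kappa b)$.

- For one iteration of Filter C, replace $e$ by $n^{-1}\sum_i\psi_i(T_0,\varepsilon_{j,i})$ and take all derivatives at $T_0$. The cost is $\tilde O(n^{-3/2}+\sqrt\tau/n)$.
- For one iteration of Filter I, $e=-u_j$. Drop the first summand of $\mathfrak q_j$, replace $u_j$ by $(w_{j,\theta},0)$, and take all derivatives at $T_0$. The cost is $\tilde O(sn^{-1/2}+s^2\sqrt\tau)$.
- For several iterations, $|e|\lesssim a$. Replace $\mathfrak q_j$ by zero.

By (5) and (6), the resulting expression multiplied by $F^{-1}$ at $T_0$ equals $HB+\tilde\beta_j$, with $\tilde\beta_j$ as in Lemma 3. Replacing $G(u_j)$ by $G(0)$, and $F(\lambda)$ by $\hat F_j=\bar F_j+\tilde O(s)$, costs $\tilde O(sn^{-1/2})$. Using (12), we obtain

$$\bar P_j^{-1}\delta_j=nH^\top\hat F_j(\hat y_j-H\delta_j),\qquad\hat y_j=y_j+HB+\tilde\beta_j+\tilde O(\kappa b).\tag{14}$$

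Thus $\delta_j$ is exactly the Kalman estimate of $x_j$ from prior mean $0$ and data $(\hat F_i,\hat y_i)$.

**Step 5: A model with a Gaussian posterior.** Let $\rho=\min\{1,(nh\sqrt\tau)^{-1}\}$. Realize $z_j=\rho z_j'+(1-\rho)z_j''$, where $z_j'$ and $z_j''$ observe $f(T_j)$ with independent noises of variances $1/\rho$ and $1/(1-\rho)$. If $\rho=1$, omit $z_j''$. Otherwise $s=\sqrt h$, and

$$\lambda_j'=(n\bar F_j)^{-1}G(0)^\top(z_j'-f(0))\quad\text{satisfies}\quad|\lambda_j'-u_j|^2\lesssim h\sqrt\tau.$$

Define a law $\mathbb Q$ on the whole block by changing only the conditional means of $z_j'$ and $z_j''$, to

$$f(0)+G(0)Hx_j\qquad\text{and}\qquad f(\lambda_j')+G(\lambda_j')(Hx_j-\lambda_j').$$

Coefficients are set to zero where they are undefined. By Taylor's formula and (12), the sum over $j\le S$ of the squared standardized mean shifts is

$$\tilde O\big(nm(\rho s^4+h^2\tau+\kappa^2b^2)\big)=\tilde O(\sqrt\tau+m^{-2}+\kappa^2)=\tilde O(\kappa^2).$$

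Let $\mathbb Q'$ apply the shifts only for $j\le S$, and only while their accumulated sum, including the current term, is at most $\kappa$. The likelihood ratios between $\mathbb P$ and $\mathbb Q'$ have second moments at most $e^\kappa$ in both directions. These laws therefore have the same w.o.p. events, and their total variation distance is $o(1)$. In particular, the cap is w.o.p. not reached under $\mathbb Q'$. Hence both statements also hold for $\mathbb P$ and $\mathbb Q$ on $\mathcal F_S$.

Under $\mathbb Q$, the process $(x,z',z'')$ is a linear Gaussian system whose coefficients depend only on earlier observations. Let $\mathbb Q^*$ be the same system with $x_1\sim\mathcal N(-B_*,\bar P_1)$. For fixed observations, its joint density is the exponential of a quadratic in $x$. The $\mathbb Q^*$-posterior of $x_k$ is therefore exactly Gaussian, say $\mathcal N(\mu_k,\Pi_k)$. It is computed by the Kalman filter with data

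$$F_j'=\rho\bar F_j+(1-\rho)F(\lambda_j')=\bar F_j+\tilde O(s),\qquad y_j'=y_j+\tilde O(\kappa b).\tag{15}$$

To see the last estimate, note that $nF_j'(y_j'-Hx_j)$ is the score of frame $j$ at $x_j$. This score equals $G(0)^\top\varepsilon_j+n\tilde O(sn^{-1/2}+\rho s^2+h\sqrt\tau+\kappa b)$.

The density of $\mathbb Q$ with respect to $\mathbb Q^*$, on $(x,z',z'')$, is at most $h^{-C}\exp(\frac12|x_1+B_*|_{\bar P_1}^2)$. By (8), this is at most $e^{CL^2}$ w.o.p. under $\mathbb Q$. Gaussian tails under $\mathbb Q^*$ then give, for a large constant $C'$,

$$|x_k-\mu_k|_{\Pi_k}\le C'L\tag{16}$$

w.o.p. under $\mathbb Q$, and hence under $\mathbb P$ for $k\le S$.

**Step 6: Comparison.** For both (14) and (15), the path $x$ has cost $\mathcal C(x)\lesssim m$; here we use $\gamma^2/b^2\le m$. Apply Lemma 2 to replace both weight sequences by the predictable $\bar F_j$ and to remove the remainders. The error is $D\tilde O(s\sqrt m+\kappa)=D\tilde O(\kappa)$.

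Up to this error, linearity shows that $\delta_k-\mu_k$ is the estimate with zero inputs, prior mean $B_*$ and data $HB+\tilde\beta_j$. Prior mean $B$ and data $H\Gamma_jB$ would return exactly $\Gamma_kB$. By (13) and Lemmas 2 and 3,

$$\delta_k-\mu_k=B+\Psi_k(B_*-B)+D\tilde O(\sqrt\kappa).\tag{17}$$

Combining (12), (16), (17) and Lemma 1(iv) gives $|D_+^{-1}\xi_k|\le CL<L^2$ for $k\le S$. Thus $S=M$ w.o.p., and $\mathbb P$ and $\mathbb Q$ are $o(1)$ apart on the whole block. Lemma 1(i) gives the bounds on $\hat P_M$.

By (7) and (11), $J(\delta_M)B=B+D\tilde O(\kappa)$. Lemma 1(iii) now yields

$$\xi_M+B=J(\delta_M)(x_M-\mu_M)+D\tilde O(\sqrt\kappa).\tag{18}$$

**Step 7: Forgetting the start.** Given $x_1$ and the observations, $x_M$ has the same Gaussian law under $\mathbb Q$ and $\mathbb Q^*$. Let $\chi_0$ be its standardized residual. Under $\mathbb Q$, it is standard normal and independent of the observations.

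In the $\mathbb Q^*$-posterior, the cross-covariance of $x_M$ and $x_1$ is $\Psi_M\bar P_1$, with $\Psi_M$ formed from the weights $F_j'$. This is exponentially small in $L$. The posterior precision of $x_1$ is at most $h^{-C}$, and the argument for (16) also applies to $x_1$. Conditioning on $x_1$ therefore changes $\mu_M$ and $\Pi_M$ by less than any power of $h$, w.o.p.

Since $\hat F_j-F_j'=\tilde O(s)$, Riccati monotonicity shows that $J(\delta_M)\Pi_MJ(\delta_M)^\top$ is within a factor $1+\tilde O(s)$ of $\hat P_M$. By (18),

$$\hat P_M^{-1/2}(\xi_M+B)=V\chi_0+o(1),$$

where $V$ is a function of the observations and $VV^\top=I+\tilde O(s)$. Take $\chi$ to be the orthogonal polar factor of $V$ applied to $\chi_0$. Under $\mathbb Q$ it is standard normal and independent of the observations. Transferring to $\mathbb P$ proves (a) and (b). ∎

### B. Concatenation of blocks

Divide the first $k$ frames into blocks. Assumption 3 gives (8) for the first block with $B_*=0$. The speed is at most $L$ on $[0,t]$ w.o.p. Within a block, $\gamma\beta(T)$ varies by $\tilde O(\gamma\sqrt\tau)=o(b)$. Hence Proposition 2(a) gives (8) for the next block with $B_*=B$, as long as the pose remains in $\mathcal K$. There are only polynomially many blocks.

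Let $t'$ be the start of the last block. Let $\Omega'$ be the event that $\Omega_{t'}$ occurs and (8) holds at $t'$. The law of the trajectory does not depend on $h$, and $\Omega_{t'}$ decreases to $\Omega_t$ as $t'\uparrow t$. Thus $\mathbb P(\Omega'\triangle\Omega_t)\to0$.

Average Proposition 2(b) over $\Omega'$. Given $\Omega_t$, the vector $\chi$ is then, up to $o(1)$ in total variation, standard normal and independent of all measurements. Finally, replacing $B$ by $\gamma(\beta(\hat T_k),0)$ costs $o(b)$, and Proposition 2(a) completes the proof. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

The shift in Theorem 1 is a function of the measurements. Exactness therefore holds if and only if $\gamma D^{-1}(\beta(\hat T_k),0)\to0$ in probability. Its attitude part tends to zero by (7). Its position part is $(\gamma/b)\beta_p$, where

$$\frac{1/n}{b}=(n^5h^3)^{-1/8},\qquad\frac hb=(n^3h^5)^{1/8}.$$

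This proves (i), (ii) and (iv). For (iii), use $\xi_{k,p}=-\gamma\beta_p+O_p(b)$ and $|p_k-\hat p_k|=|\xi_{k,p}|(1+o_p(1))$.

Sufficiency in Corollary 1 follows by passing to subsequences on which the same filter is used. For necessity, suppose that $N^5h^3$ is bounded along a subsequence. Then $n=\lfloor\max(N,h^{-3/5})\rfloor+1$ selects Filter C and violates the condition in (i). If instead $N^3h^5$ is bounded away from zero along a subsequence, then $n=\lfloor\min(N,h^{-5/3})\rfloor$ selects Filter I and violates the condition in (ii). ∎

## Appendix D. Proof of Proposition 1

(i) Let $d_i$ be the centered landmarks and $q_i$ their measured images. The estimator of [2] fits the equations

$$q_i(1+\mathsf A_3\cdot d_i)=(\mathsf A_1\cdot d_i+c_1,\ \mathsf A_2\cdot d_i+c_2),$$

where $\mathsf A_r$ are the rows of a $3\times3$ matrix $\mathsf A$. Let $\mathsf M$ be the augmented moment matrix of this regression. Its entries are averages of polynomials of degree at most two in the $\varepsilon_i$. Its mean is $\mathsf M_0+\sigma^2\Delta$, where $\mathsf M_0$ is noise-free and $\Delta\succeq0$ is known.

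The estimator takes the smallest root $\hat\sigma^2$ of $\det(\mathsf M-\hat\sigma^2\Delta)=0$ and the corresponding normalized null vector. It then divides by $(\det\mathsf A)^{1/3}$ and projects the matrix part onto $SO(3)$.

By hypothesis, $\mathsf M_0$ has a one-dimensional kernel and a uniform spectral gap. On its normalized null vector, the quadratic form of $\Delta$ equals $2n^{-1}\sum_i(1+\mathsf A_3\cdot d_i)^2\ge2$. The root is therefore simple. Consequently the estimator is a smooth function of $\mathsf M$ near $\mathbb E\mathsf M$, with uniform bounds, and it returns the true pose at $\mathbb E\mathsf M$. Taylor's formula and moment bounds for $\mathsf M-\mathbb E\mathsf M$ give Assumption 2.

The estimator is unchanged by adding multiples of $\Delta$ to $\mathsf M$. Differentiating at $\mathsf M_0$ therefore gives $\psi_i=\sigma\psi_i^{(1)}+O(\sigma^2)$, where $\psi_i^{(1)}$ is the influence function of ordinary least squares with noise-free regressors.

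(ii) Now let $q_i$ denote the noise-free images. By the two reflection symmetries, translation along the optical axis is $F$-orthogonal to the other coordinates. Its image derivative is $q_i/Z_i$, where $Z_i$ is the depth. The rotational Laplacian of $\pi$ is the spherical Laplacian, which equals $2(1+|q|^2)q$. Hence

$$\beta_{I,z}=\sigma_g^2\,\frac{\sum_i(1+|q_i|^2)|q_i|^2/Z_i}{\sum_i|q_i|^2/Z_i^2}>0.$$

For $\beta_C$, parametrize the world-to-camera map as $d\mapsto e_3+\exp(\varphi,\mathsf t)d$. This is a linear change of chart with $\mathsf t_z=-u_{p,z}$, and the same orthogonality holds. As $\sigma\to0$, $\sigma^{-2}\beta_C$ tends to (5) evaluated with unit noise and $\psi^{(1)}$.

Next let $\varsigma\to0$. The regressors of $\varsigma\mathsf A_{13},\varsigma\mathsf A_{23},\varsigma\mathsf A_{33}$ tend to $\operatorname{sign}(d_z)(e_1,e_2,-q)$. These are mutually orthogonal, with mean squares $1,1,\frac12$. They are also orthogonal to the other eight limiting regressors. Those eight are independent, because four corners determine a homography. In particular, the hypotheses of (i) hold near this pose for small fixed $\varsigma$.

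To first order, $\varphi^\wedge$ is the skew part of the error in $\mathsf A$, and $\mathsf t_z$ is minus one third of its trace. Therefore $\varsigma^2\Sigma_{\psi^{(1)}}$ tends to a diagonal matrix. Its entries are $\frac14$ for $\varphi_x$ and $\varphi_y$, $\frac29$ for $\mathsf t_z$, and zero otherwise.

At $\varsigma=0$ we have $|q|^2=\frac12$, $F_{zz}=\frac12$, and

$$\partial_{\mathsf t_z}q=-q,\qquad\partial^2_{\mathsf t_z}q=2q,\qquad\partial^2_{\varphi_x}q=2q_y^2\,q-(0,q_y).$$

The inner products of the last two vectors with $-q$ are $-1$ and $q_y^2(1-2|q|^2)=0$. The coordinate $\varphi_y$ behaves like $\varphi_x$. The first summand of (5) is $O(1/\varsigma)$ by Cauchy–Schwarz. Thus the $\mathsf t_z$ component of $\varsigma^2\sigma^{-2}\beta_C$ tends to $2\cdot\frac12\cdot(-\frac29)=-\frac29$, which is the claim. Continuity in the pose and in the landmark proportions gives nondegeneracy. ∎

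## References

[1] X. Li, H. Li, G. Zeng, Q. Zeng, X. Ren, C. Yang, J. Wu, "Efficient invariant Kalman filter for inertial-based odometry with large-sample environmental measurements," arXiv:2402.05003.

[2] G. Zeng, S. Chen, B. Mu, G. Shi, J. Wu, "CPnP: Consistent pose estimator for Perspective-n-Point problem with bias elimination," arXiv:2209.05824.

[3] A. Barrau, S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Autom. Control*, 2017.

[4] X. Li et al., "Closed-form error propagation on the $SE_n(3)$ group for invariant extended Kalman filtering with applications to VINS," arXiv:2206.09100.

[5] B. Bell, F. Cathey, "The iterated Kalman filter update as a Gauss–Newton method," *IEEE Trans. Autom. Control*, 1993.

[6] G. Bourmaud, R. Mégret, A. Giremus, Y. Berthoumieu, "From intrinsic optimization to iterated extended Kalman filtering on Lie groups," *J. Math. Imaging Vision*, 2016.

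[7] S. Goffin, A. Barrau, S. Bonnabel, O. Brüls, P. Sacré, "Iterated invariant extended Kalman filter (IIEKF)," arXiv:2404.10665.

[8] H. M. S. Santana, J. C. V. Soares, M. A. Meggiolaro, "Iterated invariant EKF for 3D landmark-aided inertial navigation," arXiv:2607.00145.

[9] J. T. Kent, S. Bhattacharjee, W. R. Faber, I. I. Hussein, "Observation-centered Kalman filters," arXiv:1907.13501.

[10] M. J. Box, "Bias in nonlinear estimation," *J. R. Stat. Soc. B*, 1971.

[11] M. Athans, R. Wishner, A. Bertolini, "Suboptimal state estimation for continuous-time nonlinear systems from discrete noisy measurements," *IEEE Trans. Autom. Control*, 1968.

[12] S. Bordonaro, P. Willett, Y. Bar-Shalom, "Decorrelated unbiased converted measurement Kalman filter," *IEEE Trans. Aerosp. Electron. Syst.*, 2014.

[13] J. Rosenblatt, B. Nadler, "On the optimality of averaging in distributed statistical learning," *Inf. Inference*, 2016.

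[14] J. Picard, "Efficiency of the extended Kalman filter for nonlinear systems with small noise," *SIAM J. Appl. Math.*, 1991.

[15] P. Milheiro de Oliveira, J. Picard, "Approximate nonlinear filtering for a two-dimensional diffusion with one-dimensional observations in a low noise channel," *SIAM J. Control Optim.*, 2003.

[16] S. Koyama, L. Castellanos Pérez-Bolde, C. Shalizi, R. Kass, "Approximate methods for state-space models," *J. Amer. Statist. Assoc.*, 2010.

[17] "Equivalence of left- and right-invariant extended Kalman filters on matrix Lie groups," arXiv:2506.01514; "The difference between the left and right invariant extended Kalman filter," arXiv:2507.04568.

[18] R. Liptser, A. Shiryaev, *Statistics of Random Processes II*, Springer, 2001.

[19] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, 1993.
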